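\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\pg}{\operatorname{pg}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Oblivious transfer over Gaussian channels\\ with databases of linearithmic size}
\author{Claude}
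\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-out-of-$L$ oblivious transfer, a receiver learns one bit of a sender's $L$-bit database and nothing else, and the sender does not learn which bit. We determine to first order how large $L$ can be with $n$ uses of a noisy channel, unlimited two-way noiseless communication and computation, and vanishing statistical errors. Over the power-constrained additive white Gaussian noise channel, $L\sim\frac12n\log n$ for honest but curious parties and $L\sim\frac14n\log n$ for dishonest ones. Thus the linearithmic rates recently achieved for commitment by Colomer, Deppe, Boche and Winter also hold for a primitive that is complete for secure computation, and for this primitive they are optimal. For every discrete memoryless channel, the optimal $L/n$ against dishonest parties equals the commitment capacity. For every channel with finite output alphabet, the honest but curious linearithmic capacity is half the lower Minkowski dimension that appears in deterministic identification. The main tool is a procedure that hides the receiver's observation among decoys at a polylogarithmic cost in secure computation per decoy.
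\end{abstract}

\section{Introduction}\label{sec:intro}

Two parties who distrust each other can do little with a noiseless line if they insist on unconditional security. Noise changes this: it provides both commitment and oblivious transfer (OT) \cite{CK,Crepeau}. The second is much the stronger primitive, since every two-party computation reduces to it \cite{Kilian}. In its one-out-of-$L$ form \cite{EGL,BCR}, Alice holds a database of $L$ bits, Bob holds an index, and three properties are required:
\begin{itemize}
\item \textbf{Correctness}: Bob obtains the bit he asks for.
\item \textbf{Privacy for Bob}: Alice learns nothing about the index.
\item \textbf{Privacy for Alice}: Bob learns nothing about the other bits.
\end{itemize}

The amount of commitment in a discrete memoryless channel (DMC) $W$ is known exactly. Let $\cX_1$ contain one input for each distinct output distribution $W_x$, and let $\cX_0\subseteq\cX_1$ contain one for each extreme point of their convex hull.

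\begin{theorem}[Commitment over DMCs \cite{WNI}]\label{thm:WNI}
The commitment capacity of a DMC is the maximum of $H(X|Y)$ over input distributions on $\cX_0$.
\end{theorem}

For the additive white Gaussian noise (AWGN) channel $\cG$ this capacity is infinite \cite{NBSH}. Colomer, Deppe, Boche and Winter explained the divergence through deterministic identification (DI), where message lengths over continuous alphabets are \emph{linearithmic}, that is, of order $n\log n$.

\begin{theorem}[Commitment over $\cG$ \cite{source}]\label{thm:source}
With $n$ uses of $\cG$, one can commit to $(\frac12-o(1))\,n\log n$ bits if the parties are honest but curious, and to $(\frac14-o(1))\,n\log n$ bits if they may be dishonest.
\end{theorem}

Less is known about OT. The usual OT capacity \cite{NW} measures the length of two strings of which Bob chooses one. It is at most $\max_{p_X}\min\{I(X;Y),H(X|Y)\}$ \cite{AC}, and hence at most the Shannon capacity; see \cite{RP,SWY} for sharper bounds. A conditional entropy bound also holds when Bob chooses among many entries \cite{WW}, and matching protocols are known for erasure channels \cite{MDPD,SC}. There the erased positions are ready-made keys for the entries Bob must not read. A binary symmetric or Gaussian channel has no such positions. To our knowledge, the existing protocols for Gaussian noise (see \cite{Lin} and its references) handle only $O(n)$ bits of data.

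Is the linearithmic scale then peculiar to tasks such as DI and commitment, in which the receiver merely checks a claim? Or can the same fine digits of the channel input protect data that he retrieves? We show that they can, at the same rates.

We call the largest achievable $L/n$ the \emph{database capacity}, written $C_{\rm hDB}$ for honest but curious parties and $C_{\rm DB}$ for dishonest ones. A dot indicates that $L$ is divided by $n\log n$ instead. As for commitment, noiseless interaction and computation are free, and the errors need only vanish (Definition~\ref{def:OT}).

\begin{theorem}[Main result]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For the AWGN channel with any power $P>0$ and noise variance $\sigma^2>0$,
\[
\dot C_{\rm hDB}(\cG)=\tfrac12,\qquad \dot C_{\rm DB}(\cG)=\tfrac14 .
\]
The second equality holds whether or not a dishonest sender is held to the power constraint.
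\item[(b)] For every DMC $W$,
\[
C_{\rm hDB}(W)=\max_{p_X\text{ on }\cX_1}H(X|Y),\qquad C_{\rm DB}(W)=\max_{p_X\text{ on }\cX_0}H(X|Y).
\]
\item[(c)] For every memoryless channel $W$ with finite output alphabet and arbitrary input alphabet,
\[
\dot C_{\rm hDB}(W)=\tfrac12\,d_M,
\]
where $d_M$ is the lower Minkowski dimension of $\{\sqrt{W_x}:x\in\cX\}$.
\end{enumerate}
\end{theorem}

By (b), the dishonest database capacity of a DMC is its commitment capacity. For a binary symmetric channel with crossover probability $p\ne\frac12$ it is the binary entropy $h_2(p)$, which tends to one bit as the Shannon capacity tends to zero. The value $\frac12$ in (a) is the DI capacity of $\cG$ \cite{DIgauss}, and the value in (c) is the upper bound on the DI capacity from \cite{DIdim}.

The idea is as follows. Bob's observation is one sample from a distribution that Alice knows. Suppose she could obtain $N$ samples from it, one equal to Bob's and the others decoys, without knowing which is his. She could hash each sample to a key, and Bob would know exactly one key. Together, $N$ samples locate each input letter to accuracy about $N^{-1/2}$. They therefore carry about $\frac12\log N$ bits per letter, almost all unknown to Bob.

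Generating the decoys by generic secure computation would cost far more OTs than the channel provides. Our procedure needs only $\polylog n$ secure operations per decoy, however long the sample. So $N$ can be nearly as large as the block length, which gives the rate $\frac12$. A dishonest Alice can spend energy about $\sqrt n$ on undetectable changes to her input. We then need many more than $\sqrt n$ blocks, each shorter than $\sqrt n$, and the rate halves.

Several ingredients have precedents. Sending hash bits until a sample is recognised is used in interactive compression \cite{BR}, and the near uniformity of such bits underlies random binning \cite{YAG}. Lemma~\ref{lem:keys} adapts the distributed leftover hash lemma \cite{Wull}. Testing the sender statistically across many runs goes back to \cite{CK,Crepeau}, and turning a random choice into a chosen one by a shift is from \cite{Beaver}. The converses extend the entropy argument of \cite{AC,WW}. In the dishonest Gaussian converse the sender adds noise of her own, as on unfair noisy channels \cite{DKS}, at the level permitted by the square root law of covert communication \cite{BGT}.

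\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. On input $x\in\mathbb R$, the channel $\cG$ has output distribution $\mathcal N(x,\sigma^2)$. An honest sender always satisfies $\|x^n\|_2^2\le nP$.

Two distributions are \emph{within $\epsilon$} if their total variation distance is at most $\epsilon$. That distance is bounded by the Hellinger distance $d_H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. The affinity $\int\sqrt{QQ'}=1-\frac12d_H^2(Q,Q')$ is multiplicative on products. For a channel with finite output, let $\nu(\delta)$ be the largest number of inputs whose output distributions are pairwise at Hellinger distance at least $\delta$. Then
\[
d_M=\liminf_{\delta\to0}\frac{\log\nu(\delta)}{\log(1/\delta)},\qquad \log\nu(\delta)=O(\log(1/\delta)).
\]

The guessing probability of $X$ given $E$ is $\pg(X|E)=\EE\max_x\Pr\{X=x|E\}=2^{-H_{\min}(X|E)}$. Adding to $E$ a variable with at most $2^\lambda$ values multiplies it by at most $2^\lambda$. Adding a variable independent of $(X,E)$ leaves it unchanged.

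\begin{definition}\label{def:OT}
In an $(n,L,\epsilon)$ \emph{OT protocol} over $W$, Alice has input $D\in\{0,1\}^L$ and Bob has input $a\in[L]$. They use private randomness, $n$ transmissions over $W$ from Alice to Bob, and any finite amount of noiseless communication before, between and after these. Either party may abort. The following must hold.
\begin{enumerate}
\item[a)] \textbf{Correctness.} For all $D$ and $a$, if both parties follow the protocol, Bob outputs $D_a$ with probability at least $1-\epsilon$.
\item[b)] \textbf{Privacy for Bob.} For every admissible strategy of Alice, her views for any two indices are within $\epsilon$.
\item[c)] \textbf{Privacy for Alice.} For every admissible strategy of Bob there is a randomised simulator that reads one bit of $D$ of its choice and whose output is within $\epsilon$ of Bob's view, for every $D$.
\end{enumerate}
In the \emph{honest but curious} setting only the prescribed strategies, with arbitrary inputs, are admissible. In the \emph{dishonest} setting all strategies are. The database capacities are the suprema of $\liminf L_n/n$ and of $\liminf L_n/(n\log n)$ over sequences of $(n,L_n,\epsilon_n)$ protocols with $\epsilon_n\to0$.
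\end{definition}

\begin{remark}
The simulator for an honest Bob must read position $a$ with probability at least $1-4\epsilon$, as one sees by combining a) and c) for uniform $D$. So the honest but curious definition is the usual one, and an OT protocol for dishonest parties also serves curious ones.
\end{remark}

We describe our protocol with the aid of a trusted \emph{helper}. In one operation it stores a private input bit, tosses a fair coin, evaluates a gate on stored bits, or reveals a stored bit to one or both parties. Both parties know which operation is being performed. The helper is removed by the following known reductions. They are statistically secure in the simulation sense, and so may be substituted into larger protocols \cite{Canetti}. A \emph{bit OT} is a one-out-of-two transfer of bits; its direction is immaterial \cite{WoWu}.

\begin{theorem}[Known reductions]\label{thm:known}
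Let $\kappa'$ be a security parameter, and call an error negligible if it decays faster than every power of $\kappa'$.
\begin{enumerate}
\item[(i)] The helper can be emulated with $\operatorname{poly}(\kappa')$ bit OTs and negligible error per operation. A dishonest party gains only the ability to abort \cite{Kilian,CGT,IPS}. The same holds for curious parties \cite{GV}.
\item[(ii)] A bit OT with negligible error against dishonest parties can be obtained from $\operatorname{poly}(\kappa')$ uses of any DMC with positive commitment capacity \cite{CMW,KMPS}.
\item[(iii)] The same is true of any elastic channel \cite{CDLR}. This is a binary symmetric channel whose crossover probability $p_1$ a dishonest receiver may lower to $p_0$, where $0<p_0<p_1<\frac12$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:helper}
Fix $\eta,\gamma\in(0,1)$, and consider any case of Theorem~\ref{thm:main} in which the claimed capacity is positive. A helper with $n^{1-\eta}\polylog n$ operations can be emulated, with vanishing error, by at most $n^{1-\eta/2}$ channel uses. Over $\cG$, energy $\gamma nP$ suffices.
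\end{lemma}
\begin{proof}
Take $\kappa'$ to be a small enough power of $n$. It remains to check that (ii) or (iii) applies. The dishonest DMC case is (ii). In the curious cases with finite output, there are two inputs with different output distributions whose supports intersect, and (ii) applies to the channel restricted to them.

The channel $\cG$ emulates an elastic channel as follows. To send a bit $b$, Alice draws an integer $x\equiv b\pmod 2$ with probability proportional to $e^{-|x|}$. Bob takes the parity of the integer nearest to his output. The Gaussian density wrapped on $\mathbb R/2\mathbb Z$ is symmetric and strictly unimodal. Hence the result is a binary symmetric channel with some $p_1\in(0,\frac12)$, and every real input gives odd parity with probability in $[p_1,1-p_1]$. A dishonest input thus amounts to a randomly chosen bit.

Let $f_b$ be the density of the real output given $b$. Since $e^{-|y|-|x-y|}\le e^{-|x|}\le e^{-|y|+|x-y|}$, both $f_0(y)$ and $f_1(y)$ are within constant factors of $e^{-|y|}$. For small $p_0\in(0,p_1)$, the functions $f'_b=((1-p_0)f_b-p_0f_{1-b})/(1-2p_0)$ are therefore densities, and $f_b=(1-p_0)f'_b+p_0f'_{1-b}$. So Bob's real output can be simulated from that of a binary symmetric channel with parameter $p_0$.

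The expected energy is $O(n^{1-\eta/2})$. Alice aborts rather than exceed $\gamma nP$, which happens with vanishing probability.
\end{proof}

Section~\ref{sec:protocol} presents the protocol and proves privacy for Alice in both settings. Sections~\ref{sec:hbc} and~\ref{sec:dishonest} treat the honest but curious and the dishonest setting, each with privacy for Bob, the resulting rates and the converse. Section~\ref{sec:commitment} derives commitment from the protocol, and Section~\ref{sec:discussion} concludes.

\section{Proposed OT protocol and its privacy for the sender}\label{sec:protocol}

\subsection{Codes and parameters}

Fix $0<\eta<\frac1{20}$ and a power of two $\gamma\le\frac18$; both will tend to zero after $n\to\infty$. Put $\mu=1-\eta$ in the honest but curious setting and $\mu=\frac12-\eta$ in the dishonest setting. Define
\begin{gather*}
w=\lceil n^{\mu-\eta}\rceil,\qquad \ell=\lceil n^\eta\rceil,\qquad m=w\ell,\qquad k=\lfloor(1-\gamma)n/m\rfloor,\qquad \delta=n^{2\eta-\mu/2},\\
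\tau=1/\lceil\log n\rceil,\qquad \theta=\tau^4,\qquad q=\theta^{-2},\qquad \kappa=\lceil\log n\rceil^2 .
\end{gather*}
There will be $k$ blocks of $m$ channel uses, producing keys of $\ell$ bits. The remaining uses are reserved for the helper. Note that $w\delta^2\ge n^{3\eta}$, and that $w$ and $\delta^{-2}$ are $o(m)$.

Let $\bar y=y$ if the output alphabet is finite, and let $\bar y$ be the sign of $y$ for $\cG$. Write $\bar W$ for the channel with output $\bar y$. We need a finite set of letters $\cA\subseteq\cX$ and a code $\cC\subseteq\cA^m$ with the following properties.
\begin{enumerate}
\item[(A)] Distinct letters of $\cA$ satisfy $d_H(\bar W_x,\bar W_{x'})\ge\delta$, and distinct code words differ in at least $\gamma m$ positions.
\item[(B)] Let $X$ be uniform on $\cC$ and let $Y$ be its full channel output. The law of $(X,Y)$ is within $n^{-2}$ of a law on $\cC\times\cY^m$ under which $\pg(X|Y)\le2^{-H_0}$. Here $H_0=\Omega(m)$ and $H_0=O(m\log n)$.
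\item[(C)] (Dishonest setting only.) For each $x\in\cA$ there is a function $\psi_x:\cY\to\mathbb R$ whose means $\Delta(u,x)=\EE_{W_u}\psi_x$ are finite and satisfy, for all $u\in\cX$,
\[
\Delta(x,x)=0,\qquad \Delta(u,x)\ge d_H^2(\bar W_u,\bar W_x),\qquad \operatorname{Var}_{W_u}\psi_x\le c\,(1+\Delta(u,x)),
\]
with $c$ independent of $n$.
\end{enumerate}
Such codes are constructed in Subsections~\ref{ssec:rates} and~\ref{ssec:rates2}.

Split $[m]$ into $w$ groups of $\ell$ positions. Bob forms a set $S$ by choosing one position from each group, uniformly and independently. His \emph{sample} is $V=(S,(\bar Y_i)_{i\in S})$. It lies in a finite set $\cV$, and $T:=\lceil\log|\cV|\rceil=O(w\log n)$.

Let $P_u$ be the law of $V$ on input $u\in\cX^m$. The affinity of $P_u$ and $P_x$ is the product over the groups of $1-\frac1{2\ell}\sum_i d_H^2(\bar W_{u_i},\bar W_{x_i})$, where $i$ runs through the group. Using (A) for the second line, we get
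\begin{align}
d_H^2(P_u,P_x)&\le\frac1\ell\sum_{i=1}^m d_H^2(\bar W_{u_i},\bar W_{x_i}),\label{eq:near}\\
\sum_v\min\{P_x(v),P_{x'}(v)\}&\le e^{-\gamma w\delta^2/2}\qquad\text{for distinct }x,x'\in\cC.\label{eq:far}
\end{align}

\subsection{A search that cannot tell a sample from a decoy}

Fix $x\in\cC$. List the support of $P_x$ by decreasing probability, with ties broken in a fixed way, and write $v'\prec v$ if $v'$ comes first. Put
\[
F(v)=1-\sum_{v'\prec v}P_x(v'),\qquad t(v)=\Big\lceil\log\frac{\theta}{P_x(v)}\Big\rceil,\qquad p(v)=\frac{2^{t(v)}P_x(v)}{F(v)} .
\]
Call $v$ \emph{eligible} if $F(v)\ge\tau$. The eligible values form an initial part of the list and have total probability at least $1-\tau$. Each has $\tau/|\cV|\le P_x(v)\le\ell^{-w}$. For large $n$ it follows that
\[
1\le t(v)\le T,\qquad \theta\le p(v)\le2\theta/\tau\le\tfrac12 .
\]

Let $h:\cV\to\{0,1\}^T$ and $\varphi:\cV\to\{0,1\}^\kappa$ be two tables. The procedure $\Search(x,h)$ receives bits $b_1,b_2,\dots$ from a source, one per round. After $b_t$, it \emph{tests}, in list order, each eligible $v$ such that $t(v)=t$ and $h(v)$ begins with $b_1\cdots b_t$. The source answers each test with yes or no. At the first yes the procedure stops and returns the tested value. It stops and \emph{fails} after $q$ negative answers, or at the end of round $T$.

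We consider two sources.
\begin{itemize}
\item The \emph{real source} holds a value $V$ and sends the bits of $h(V)$. It answers yes if and only if $\varphi(v)=\varphi(V)$.
\item The \emph{decoy source} sends uniform bits. It answers yes with probability $p(v)$, rounded down to $\kappa$ binary digits, using fresh coins.
\end{itemize}

\begin{lemma}\label{lem:search}
\leavevmode
\begin{enumerate}
\item[(i)] With the decoy source and any fixed $h$, each $v$ is returned with probability at most $P_x(v)/\tau$.
\item[(ii)] Let $h$ and $\varphi$ be uniformly random and $V\sim P_x$, all independent. The joint laws of $h$, $\varphi$ and the transcript of the search under the two sources are within $O(\tau)$. With the real source, $V$ is returned with probability $1-O(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v$ to be returned, it must be eligible, $t(v)$ bits must match, and the answer must be yes. This has probability at most $2^{-t(v)}p(v)=P_x(v)/F(v)$, which proves (i).

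For (ii), we may let the real source answer according to whether $v=V$, and let the decoy source use $p(v)$ unrounded. Each change costs at most $q2^{-\kappa}=o(\tau)$. Afterwards $\varphi$ plays no role. We also drop the limit of $q$ tests for the moment.

For eligible $v$, there is exactly one transcript that returns $v$ given $h$. Its conditional probability is $P_x(v)$ under the real source and $P_x(v)Q(v)$ under the decoy source, where
\[
Q(v)=\frac1{F(v)}\prod_{v'\prec v}\big(1-p(v')\chi_{v'}\big)
\]
and $\chi_{v'}$ indicates that $h(v')$ and $h(v)$ share their first $t(v')$ bits. Over the choice of $h$, the $\chi_{v'}$ are independent with means $2^{-t(v')}$.

Put $\alpha_{v'}=P_x(v')/F(v')\le\frac12$, so that $\EE[1-p(v')\chi_{v'}]=1-\alpha_{v'}$. The product $\prod_{v'\prec v}(1-\alpha_{v'})$ telescopes to $F(v)$. Hence $\EE Q(v)=1$. Moreover, since $\sum_{v'\prec v}\alpha_{v'}\le1/\tau$,
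\[
\EE Q(v)^2=\prod_{v'\prec v}\frac{1-2\alpha_{v'}+\alpha_{v'}p(v')}{(1-\alpha_{v'})^2}
\le\prod_{v'\prec v}\big(1+4\alpha_{v'}p(v')\big)\le e^{8\theta/\tau^2}=e^{8\tau^2}.
\]
So $\EE|Q(v)-1|=O(\tau)$. The two laws therefore have common mass at least $\sum_{v\text{ eligible}}P_x(v)\,\EE\min\{1,Q(v)\}=1-O(\tau)$. The real search returns $V$ whenever $V$ is eligible.

Finally, $q$ negative answers occur with probability at most $(1-\theta)^q\le e^{-1/\theta}$ under the decoy source, and hence with probability $O(\tau)$ under the real one. Restoring the limit preserves both claims.
\end{proof}

\subsection{The protocol}

Alice will run $N$ searches in parallel. We call them \emph{branches}, and call a branch \emph{open} until it has received a yes or $q$ negative answers. The \emph{record} $\Lambda_j$ of branch $j$ consists of the rounds of its tests and its last answer. It takes at most $2(T+1)^q\le2^\lambda$ values, with $\lambda=\polylog n$. Set
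\[
N=\Big\lfloor\frac{H_0}{\ell+\lambda}\Big\rfloor-1,\qquad k'=\lceil(1-2\gamma)k\rceil,\qquad L=k'N\ell,\qquad L_0=k\ell+\kappa N\ell .
\]
Malformed messages and helper inputs are replaced by default values.

\begin{tcolorbox}[title=Oblivious Transfer Protocol]
\textbf{Key phase.} Steps 1--4 are run for $k$ blocks in succession, with fresh randomness.
\begin{enumerate}
\item[1)] Alice sends a uniform $X\in\cC$ through the channel. Bob forms his sample $V$. He draws $h$, $\varphi$, $J\in[N]$ and $\rho\in\{0,1\}^T$ uniformly, and sends $h$ and $\varphi$ to Alice. He deposits $J$, $\rho$, $\beta=h(V)$ and $\varphi_0=\varphi(V)$ with the helper.
\item[2)] Alice starts $N$ branches of $\Search(X,h)$. In round $t=1,\dots,T$ she sends a uniform bit $r_{j,t}$ for each open branch $j$. Bob replies with the single bit
\[
s_t=\beta_t\oplus r_{J,t}\ \text{ if branch $J$ is open},\qquad s_t=\rho_t\ \text{ otherwise}.
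\]
Alice feeds $b_{j,t}=s_t\oplus r_{j,t}$ to each open branch, in order of $j$. To test $v$ in branch $j$, she announces $j$ and privately gives the helper $\varphi(v)$ and the rounded $p(v)$. The helper announces the answer. This is $\one\{\varphi(v)=\varphi_0\}$ if $j=J$, and a coin with the given bias otherwise.
\item[3)] Let $V_j$ be the value returned by branch $j$, or $V_j=X$ if it fails. Alice sends independent uniformly random functions $g_j:\cV\sqcup\cC\to\{0,1\}^\ell$. Her keys are $K_j=g_j(V_j)$, and Bob's key is $g_J(V)$.
\item[4)] (Dishonest setting only.) With probability $\gamma$ the helper declares an \emph{audit} and publishes the inputs it received in this block. Alice aborts if some $s_t$ disagrees with the deposit. Otherwise she names her code word $x$. Bob aborts unless her tests were those of $\Search(x,h)$ in every branch. He notes the \emph{score} $\sum_{i\notin S}\psi_{x_i}(Y_i)$.
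\end{enumerate}
After the last block, Bob aborts if the scores add up to more than $\sqrt n\log n$, or if fewer than $k'$ blocks are unaudited. The first $k'$ unaudited blocks are \emph{kept}. Alice concatenates their keys into a pad $Z\in\{0,1\}^L$, indexed modulo $L$.
\tcblower
\textbf{Transfer phase.}
\begin{enumerate}
\item[5)] Bob picks a uniform kept block and a uniform bit position in his key of that block. Let $a^*$ be the corresponding position of $Z$. He sends $z=a^*-a \bmod L$.
\item[6)] Identify $[L]$ with a subset of the field of order $2^{\lceil\log L\rceil}$. Alice draws a uniform polynomial $f$ of degree at most $L_0$, and lets $M_i$ be the first bit of $f(i)$. The helper takes $f$ from Alice and $a$ from Bob, and gives $M_a$ to Bob.
\item[7)] Alice sends $D_i\oplus M_i\oplus Z_{i+z}$ for all $i\in[L]$. Bob decrypts entry $a$.
\end{enumerate}
\end{tcolorbox}

Suppose both parties are honest. Branch $J$ then faces the real source, so Bob's key in the chosen block equals $K_J$ with probability $1-O(\tau)$, by Lemma~\ref{lem:search}. By (C), the total score has mean zero and variance at most $cn$. Chebyshev's inequality, applied to it and to the number of audits, shows that an abort has vanishing probability.

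The helper performs $(kT+kN+L_0)\polylog n\le n^{1-\eta}\polylog n$ operations, so Lemma~\ref{lem:helper} removes it using the reserved channel uses. Finally, $N\ell=(1-o(1))H_0$ because $\lambda=o(\ell)$ and $\ell=o(H_0)$. This gives the following.

\begin{proposition}\label{prop:size}
The protocol needs at most $n$ channel uses, is correct with probability $1-o(1)$, and has
\[
L\ge(1-3\gamma-o(1))\,nH_0/m .
\]
\end{proposition}

\subsection{The proposed protocol hides the database}

Bob's one reply per round lets him steer one branch. In every other branch Alice receives uniform bits, and what she finds there depends sensitively on $X$.

\begin{lemma}\label{lem:keys}
Consider one block with Alice honest. Let Bob choose $h$, $\varphi$ and his deposit arbitrarily, but compute every $s_t$ from the deposit as prescribed. Let $\sB$ be his view after step 3, together with $K_J$. Then $(\sB,(K_j)_{j\ne J})$ is within $O(n^{-2})$ of $\sB$ paired with independent uniform strings.
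\end{lemma}
\begin{proof}
Fix the past and Bob's coins. By (B), at a cost of $O(n^{-2})$ we may assume $\pg(X|Y)\le2^{-H_0}$. Let Alice draw all the strings $r_j=(r_{j,t})_{t\le T}$ in advance.

Bob's choices in step 1 are functions of $Y$. Branch $J$ receives the bits of $\beta$, so its run is determined by $(X,Y)$. Put $E=(Y,r_J,g_J,\Lambda_J,K_J)$. Then $E$ determines $s=(s_t)_{t\le T}$, and
\begin{equation}\label{eq:pgX}
\pg(X|E)\le2^{\ell+\lambda-H_0}.
\end{equation}
From now on $j$ ranges over $[N]\setminus\{J\}$. Let $R_j$ consist of $s\oplus r_j$ and the helper's coins for branch $j$. Given $(X,E)$, the $R_j$ are independent and uniform, so each of these branches faces a decoy source. Moreover, $\sB$ is a function of $\Theta=(E,(R_j,\Lambda_j)_j)$ and $(g_j)_j$.

Let $V_j(x)$ be the value $V_j$ would take for the code word $x$, with the same $h$ and $R_j$. A failed branch yields its own code word, so failures cause no collisions. By Lemma~\ref{lem:search}(i) and \eqref{eq:far}, for $x\ne x'$,
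\begin{equation}\label{eq:coll}
\Pr_{R_j}\{V_j(x)=V_j(x')\}\le\frac1\tau\sum_v\min\{P_x(v),P_{x'}(v)\}\le\omega:=\tau^{-1}e^{-\gamma n^{3\eta}/2}.
\end{equation}

Next we bound the guessing probability of $V_\cI=(V_j)_{j\in\cI}$ for a nonempty set $\cI$ of these $N-1$ branches, numbered consecutively. Put $E_\cI=(E,(R_j,\Lambda_j)_{j\notin\cI})$. Then $\pg(X|E_\cI)\le2^{\lambda(N-1-|\cI|)}\pg(X|E)$, and $R_\cI$ is independent of $(X,E_\cI)$. Fix $E_\cI$ and $R_\cI$. Let $\pi$ be the conditional law of $X$, and let $\xi$ be the largest $\pi$-mass of a fibre of $x\mapsto V_\cI(x)$. Then
\[
\xi^2\le\xi\max_x\pi(x)+\Xi,\qquad\text{where}\quad \Xi=\sum_{x\ne x'}\pi(x)\pi(x')\one\{V_\cI(x)=V_\cI(x')\}.
\]
Hence $\xi\le\max_x\pi(x)+\sqrt\Xi$. By \eqref{eq:coll}, the mean of $\Xi$ over $R_\cI$ is at most $\omega^{|\cI|}$. Jensen's inequality gives $\pg(V_\cI|E_\cI,R_\cI)\le\pg(X|E_\cI)+\omega^{|\cI|/2}$. Conditioning also on the records of the branches in $\cI$ yields
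\begin{equation}\label{eq:pgV}
\pg(V_\cI|\Theta)\le2^{\lambda(N-1)}\pg(X|E)+(2^\lambda\sqrt\omega)^{|\cI|}.
\end{equation}

Let $(V'_j)_j$ be a conditionally independent copy of $(V_j)_j$ given $\Theta$, so that $\Pr\{V_\cI=V'_\cI\}\le\pg(V_\cI|\Theta)$. Averaging over the $g_j$ and using \eqref{eq:pgX} and \eqref{eq:pgV},
\begin{align*}
2^{\ell(N-1)}\Pr\{g_j(V_j)=g_j(V_j')\text{ for all }j\}-1
&=\EE\prod_j\big(1+(2^\ell-1)\one\{V_j=V'_j\}\big)-1\\
&\le\sum_{\cI\ne\emptyset}(2^\ell-1)^{|\cI|}\pg(V_\cI|\Theta)\\
&\le2^{(\ell+\lambda)N-H_0}+\big(1+2^{\ell+\lambda}\sqrt\omega\big)^N-1 .
\end{align*}
This is $O(2^{-\ell})$, by the choice of $N$ and because $\ell=o(n^{3\eta})$. The left side is the mean $\chi^2$-divergence from uniform of the keys given $(\Theta,(g_j)_j)$. By the Cauchy--Schwarz inequality, their mean distance from uniform is $O(2^{-\ell/2})$.
\end{proof}

Now let Bob be arbitrary. Call a block \emph{spoiled} if some $s_t$ disagrees with his deposit. A curious Bob spoils nothing. In the dishonest setting, each spoiled block leads to an abort with probability $\gamma$, whatever happened before. So the transfer phase is reached with more than $\kappa$ spoiled blocks with probability at most $(1-\gamma)^\kappa$.

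In each block that is neither spoiled nor audited, replace $(K_j)_{j\ne J}$ by fresh uniform strings. To bound the cost, compare Bob with the strategy that follows him until he would first spoil the block, and answers as prescribed from then on. The two agree if the block is unspoiled, and that event is determined by the view of the second strategy. Nothing from an unaudited block is used again by Alice or the helper, except its keys. By Lemma~\ref{lem:keys}, each replacement therefore costs $O(n^{-2})$, and all of them together cost $O(1/n)$.

After the replacements, and with at most $\kappa$ spoiled blocks, all but at most $L_0$ bits of $Z$ are fresh uniform bits. The exceptional positions, the shift $z$ and the index $a$ submitted in step 6 are independent of $f$. Any $L_0+1$ of the masks $M_i$ are independent and uniform. Hence the bits $M_i\oplus Z_{i+z}$, $i\ne a$, are jointly uniform given $M_a$, $Z_{a+z}$ and Bob's earlier view. His final view depends on $D$ only through $D_a$.

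A simulator can thus play Alice and the helper up to step 6, which does not involve $D$. It then reads $D_a$ and performs step 7 with all other entries set to zero. We have proved:

\begin{proposition}\label{prop:alice}
In both settings, the protocol is private for Alice with vanishing error.\hfill\qedsymbol
\end{proposition}

\section{Honest but curious security setting}\label{sec:hbc}

\subsection{The proposed protocol hides the index from a curious sender}

For a block, let $\zeta$ be the total variation distance between the uniform law on $[N]$ and the conditional law of $J$ given Alice's view after step 3. If the block is not audited, Bob's private data from it are not used again before step 5. So this is still the conditional law of $J$ at the start of step 5.

The conditional distance of $a^*$ from uniform is then the average of $\zeta$ over the kept blocks. If $a^*$ were uniform, $z$ would be independent of $a$, and Alice receives nothing else that depends on $a$. In either setting, her views for two indices are therefore within
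\begin{equation}\label{eq:index}
2\,\EE\Big[\one\{\text{no abort in the key phase}\}\,\frac1{k'}\sum_{\text{kept blocks}}\zeta\Big].
\end{equation}
The next lemma allows Alice some freedom, which is needed in Section~\ref{sec:dishonest}.

\begin{lemma}\label{lem:index}
Fix the past, $u\in\cX^m$ and $x\in\cC$ with $\sum_id_H^2(\bar W_{u_i},\bar W_{x_i})\le2$. Suppose Bob is honest, and Alice sends $u$ and makes the tests of $\Search(x,h)$ in every branch. She may choose the $r_{j,t}$ and $g_j$ arbitrarily. Then $\EE\zeta=O(\tau)$.
\end{lemma}
\begin{proof}
By \eqref{eq:near}, replacing the law $P_u$ of $V$ by $P_x$ costs at most $\sqrt{2/\ell}=o(\tau)$. Condition on $J=j$. Whatever Alice chooses for $r_{j,t}$, branch $j$ receives the bits of $h(V)$ and faces the real source. Her whole view can be generated from $h$, $\varphi$, the transcript of this one search, and independent randomness.

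By Lemma~\ref{lem:search}(ii), we may replace that source by a decoy source at cost $O(\tau)$. Now every $s_t$ is a fresh uniform bit, and every answer in every branch is a fresh coin with the bias Alice supplied. This experiment does not depend on $j$. So the $N$ conditional laws of her view are all within $O(\tau)$ of one law, which gives the claim.
\end{proof}

For a curious Alice the lemma applies to every block, with $u=x=X$. Then \eqref{eq:index} is $O(\tau)$, so the protocol is private for Bob.

\subsection{From codes to achievable rates}\label{ssec:rates}

By greedy selection, every set $\mathcal S\subseteq\cA^m$ contains a code $\cC$ of Hamming distance at least $\gamma m$ with
\begin{equation}\label{eq:GV}
\log|\cC|\ge\log|\mathcal S|-m\,h_2(\gamma)-\gamma m\log|\cA| .
\end{equation}

\textbf{Gaussian channel.} On $[-\sqrt P,\sqrt P]$, the probability of a positive output has derivative in $x$ bounded away from zero. A grid $\cA$ of $\Theta(1/\delta)$ points of this interval therefore satisfies (A). The blocks use energy at most $(1-\gamma)nP$, which leaves enough for the helper. Take $\mathcal S=\cA^m$. Since $\int\max_{|x|\le\sqrt P}\cG(y|x)\,dy$ is finite, $\pg(X|Y)\le2^{O(m)}/|\cC|$. So (B) holds with
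\begin{equation}\label{eq:H0}
H_0/m=(1-\gamma)(\mu/2-2\eta)\log n-O(1).
\end{equation}

\textbf{Finite output, $d_M>0$.} Let $\cA$ attain $\nu(\delta)$ and take $\mathcal S=\cA^m$. Here $\pg(X|Y)\le|\cY|^m/|\cC|$, so (B) holds with
\[
H_0/m\ge\big((1-\gamma)(\mu/2-2\eta)\,d_M-o(1)\big)\log n .
\]

\textbf{DMCs.} Take $\cA=\cX_1$, whose letters are $\delta$-separated for large $n$. Let $p_X$ maximise the equivocation on $\cA$, and assume that the maximum $H^*$ is positive. Let $p_Y$ be the output law and $I^*$ the mutual information. Let $\mathcal S$ be a type class on the support of $p_X$ whose type tends to $p_X$. By Hoeffding's inequality, the event
\[
W^m(Y|X)\le2^{m(I^*+\gamma)}\,p_Y^m(Y)
\]
has probability $1-2^{-\Omega(m)}$. Conditioned on it, $\pg(X|Y)\le2^{m(I^*+\gamma)+1}/|\cC|$. By \eqref{eq:GV}, for small $\gamma$, (B) holds with
\[
H_0/m=H^*-h_2(\gamma)-\gamma\log|\cA|-\gamma-o(1).
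\]

Insert these values into Proposition~\ref{prop:size} with $\mu=1-\eta$, and let $\gamma,\eta\to0$. We obtain:

\begin{proposition}\label{prop:hbc}
The three honest but curious capacities are at least the values in Theorem~\ref{thm:main}.\hfill\qedsymbol
\end{proposition}

\subsection{The honest but curious rates are optimal}

Take any $(n,L,\epsilon)$ protocol and a uniform database $D$. In a \emph{relayed run}, each letter $X_i$ produced by Alice's program is replaced, before it enters the channel, by a letter $U_i$ drawn from a fixed kernel given $X_i$. Let $\sA$ be the view of Alice's program, which includes $D$ and $X^n$ but not the relay's coins. Let $\sB$ be Bob's view and $\Pi$ the noiseless transcript.

\begin{lemma}\label{lem:converse}
Suppose that $\epsilon+2\epsilon'\le\frac12$, and that
\begin{enumerate}
\item[(i)] for every index, the laws of $(\sA,\sB)$ in the relayed and the true run are within $\epsilon'$;
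\item[(ii)] for any two indices, the laws of $(D,U^n,\Pi)$ in the relayed run are within $\epsilon'$.
\end{enumerate}
Then, in the relayed run with index $1$,
\[
\big(1-\epsilon-\epsilon'-h_2(\epsilon+2\epsilon')\big)L\le I(D;U^n|\sB)+2 .
\]
\end{lemma}
\begin{proof}
For fixed $(U^n,\Pi)$, the law of the run is a product of one factor for Alice and the relay and one for Bob and the channel. So $D$ and $\sB$ are independent given $(U^n,\Pi)$.

With index $a$, Bob outputs $D_a$ with probability at least $1-\epsilon-\epsilon'$. By the conditional independence, some function of $(U^n,\Pi)$ does as well. By (ii), the same function errs with probability at most $\epsilon+2\epsilon'$ when the index is $1$. Fano's inequality for each $a$ gives
\[
H(D|U^n,\sB)\le H(D|U^n,\Pi)\le L\,h_2(\epsilon+2\epsilon').
\]

On the other hand, $(D,\sB)$ is within $\epsilon+\epsilon'$ of $D$ paired with the output of a simulator, which reveals at most one bit about $D$. Couple the two pairs optimally and condition on whether they agree, as in \cite[Lemma~1]{WW}. This gives $H(D|\sB)\ge L-2-(\epsilon+\epsilon')L$. Subtracting the two bounds completes the proof.
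\end{proof}

If $U_i$ is a function of $X_i$, then $(D,U^n,\Pi)$ is a function of $\sA$. In that case (i) with error $\epsilon''$, together with privacy against a curious Alice, implies (ii) with error $\epsilon+2\epsilon''$.

For a DMC, let $U_i\in\cX_1$ have the same output distribution as $X_i$. Then (i) holds exactly, and
\begin{equation}\label{eq:equiv}
I(D;U^n|\sB)\le H(U^n|Y^n)\le\sum_{i=1}^nH(U_i|Y_i)\le n\max_{p_X\text{ on }\cX_1}H(X|Y).
\end{equation}

For a channel with finite output, put $\delta_n=(n\log n)^{-1/2}$. Let $U_i$ be a point nearest to $X_i$, in Hellinger distance of the outputs, in a set attaining $\nu(\delta_n)$. By maximality this distance is below $\delta_n$. Given any past, one channel use in the true run and in the relayed run have affinity at least $1-\delta_n^2/2$, and all other steps are identical. The two runs thus have affinity at least $(1-\delta_n^2/2)^n\to1$, which gives (i). Also $I(D;U^n|\sB)\le n\log\nu(\delta_n)$. As $\delta_{n+1}/\delta_n\to1$, we have $\liminf_n\log\nu(\delta_n)/\log n=d_M/2$.

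For $\cG$, round $X_i$ towards zero to a multiple of $\delta_n$. Condition (i) follows in the same way. By a volume comparison, the ball of radius $\sqrt{nP}$ contains at most $2^{O(n)}\delta_n^{-n}$ points of $\delta_n\mathbb Z^n$. Hence $I(D;U^n|\sB)\le(\frac12+o(1))\,n\log n$.

With Proposition~\ref{prop:hbc}, this proves the honest but curious statements of Theorem~\ref{thm:main}.

\section{Dishonest security setting}\label{sec:dishonest}

Correctness and privacy for Alice are covered by Propositions~\ref{prop:size} and~\ref{prop:alice}. A dishonest Alice has two further ways of learning $J$. She can submit wrong tests. She can also send a sequence $u$ slightly different from her code word, and look for the sample that is correlated with the difference. We show that she can do either in only a vanishing fraction of the blocks. Throughout, $\mu=\frac12-\eta$, and $u$ is not subject to a power constraint.

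\subsection{The code is binding}

For $\cI\subseteq[m]$ write $\Delta_\cI(u,x)=\sum_{i\in\cI}\Delta(u_i,x_i)$. All terms are nonnegative by (C). The following property plays the role that binding DI codes play in \cite{source}.

\begin{lemma}\label{lem:binding}
For large $n$ and every $u\in\cX^m$, at most one $x\in\cC$ satisfies $\Delta_{[m]\setminus S}(u,x)\le1$ for some set $S$ of size $w$.
\end{lemma}
\begin{proof}
By (C), such a word has $d_H(\bar W_{u_i},\bar W_{x_i})<\delta/2$ at all but at most $w+4\delta^{-2}$ positions. By (A), at most one letter of $\cA$ is that close to $u_i$. Two such words therefore differ in at most $2w+8\delta^{-2}<\gamma m$ positions, and so coincide.
\end{proof}

We denote this word by $\hat x(u)$ when it exists. It depends on $u$ alone, so it is fixed before Bob draws his sample.

\subsection{The proposed protocol hides the index from a dishonest sender}

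Fix Alice's coins, and let $u$ be the sequence she sends in a block. A code word $x$ \emph{explains} the block if her tests were those of $\Search(x,h)$ in every branch. We call the block
\begin{itemize}
\item \emph{good} if $\hat x(u)$ exists, explains it, and has $\Delta_{[m]}(u,\hat x(u))\le2$;
\item \emph{suspect} if no code word $x$ with $\Delta_{[m]\setminus S}(u,x)\le1$ explains it, where $S$ is Bob's set of positions.
\end{itemize}

\textbf{Good blocks.} Fix the past, and with it $u$ and $\hat x=\hat x(u)$. We may assume that $\hat x$ exists and $\Delta_{[m]}(u,\hat x)\le2$, since otherwise the block is not good. Modify Alice so that, when she would first depart from the tests of $\Search(\hat x,h)$, she follows them instead to the end of the block. The views for which the block is good keep their probabilities, jointly with $J$. By (C), Lemma~\ref{lem:index} applies to the modified strategy. Hence
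\begin{equation}\label{eq:good}
\EE[\zeta\,\one\{\text{good}\}]=O(\tau).
\end{equation}

\textbf{Blocks that are neither good nor suspect.} Such a block is explained by some $x$ with $\Delta_{[m]\setminus S}(u,x)\le1$. Lemma~\ref{lem:binding} forces $x=\hat x$. As the block is not good, $\Delta_{[m]}(u,\hat x)>2$, and thus $\Delta_S(u,\hat x)>\frac12\Delta_{[m]}(u,\hat x)$. But $S$ is independent of $u$ and contains each position with probability $1/\ell$. By Markov's inequality, the event has probability at most $2/\ell$. The expected number of these blocks is $o(k)$.

\textbf{Suspect blocks.} Put $k_0=\lceil4\gamma^{-1}\sqrt n\log n\rceil$. Whether a block is suspect is decided before its audit coin is tossed. So the probability that there are $k_0$ suspect blocks, and that fewer than $2\sqrt n\log n$ of the first $k_0$ are audited, is $o(1)$.

Suppose that at least $2\sqrt n\log n$ suspect blocks are audited and that the final check is reached. Alice has then named an explaining code word in every audit. The outputs $Y_i$ with $i\notin S$ influence nothing before the final check. Conditioned on everything else up to that point, they are independent with laws $W_{u_i}$. Each audited block contributes a nonnegative amount to the mean of the total score, and each suspect one contributes more than $1$. So the total has conditional mean $\Sigma\ge2\sqrt n\log n$, and by (C) its variance is at most $c(n+\Sigma)$. By Chebyshev's inequality, it passes the check with probability at most
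\[
4c(n+\Sigma)/\Sigma^2=O(1/\log^2n).
\]
Hence the probability of having $k_0$ suspect blocks and no abort is $o(1)$.

Since $k=\Theta(n^{1/2+\eta})$, we have $k_0=o(k)$. This is the step that requires $\mu<\frac12$. Use \eqref{eq:good} for good blocks and $\zeta\le1$ for the others. Then \eqref{eq:index} is at most
\[
\frac{2}{k'}\Big(k\,O(\tau)+\frac{2k}{\ell}+k_0+o(k)\Big)=o(1).
\]

\begin{proposition}\label{prop:bob}
Under (A) and (C), the protocol is private for Bob against every strategy of Alice, with vanishing error.\hfill\qedsymbol
\end{proposition}

\subsection{From binding codes to achievable rates}\label{ssec:rates2}

It remains to verify (C). For $\cG$, use the code of Subsection~\ref{ssec:rates} and $\psi_x(y)=(y-x)^2/\sigma^2-1$. Then $\Delta(u,x)=(u-x)^2/\sigma^2$, and the variance is $2+4\Delta(u,x)$. By data processing,
\[
d_H^2(\bar W_u,\bar W_x)\le2\big(1-e^{-(u-x)^2/(8\sigma^2)}\big)\le\Delta(u,x).
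\]
Proposition~\ref{prop:size} and \eqref{eq:H0}, now with $\mu=\frac12-\eta$, give $\dot C_{\rm DB}(\cG)\ge\frac14$.

For a DMC, repeat the construction of Subsection~\ref{ssec:rates} with $\cA=\cX_0$. Each $W_x$ with $x\in\cX_0$ is a vertex of the polytope spanned by the output distributions. A supporting hyperplane, suitably scaled, gives a function $\psi_x$ with mean $0$ under $W_x$ and mean at least $2$ under every $W_u\ne W_x$. Since $d_H^2\le2$ and the alphabets are finite, (C) holds. Therefore $C_{\rm DB}(W)\ge\max_{p_X\text{ on }\cX_0}H(X|Y)$.

\subsection{The dishonest rates are optimal}

A dishonest Alice may operate a randomised relay herself. Her view then contains $(D,U^n,\Pi)$, so privacy for Bob gives condition (ii) of Lemma~\ref{lem:converse}.

For a DMC, write each $W_x$ as a mixture of the $W_u$ with $u\in\cX_0$, and draw $U_i$ with the weights belonging to $X_i$. Condition (i) holds exactly, and \eqref{eq:equiv} holds with $\cX_0$ in place of $\cX_1$.

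For $\cG$, put $\alpha=(n\log n)^{-1/2}$ and
\[
U_i=(1-\alpha)X_i+\sqrt{\alpha P}\,G_i,
\]
with independent standard normal $G_i$. We first check that this attack is available to a power-limited sender. We have $\EE\|U^n\|_2^2\le(1-\alpha+\alpha^2)nP$, and more precisely
\[
\|U^n\|_2^2\le(1-\alpha+\alpha^2)nP+2(1-\alpha)\sqrt{\alpha P}\sum_iX_iG_i+\alpha P\sum_i(G_i^2-1).
\]
Each $G_i$ is independent of $X_i$ and the past. So the last two terms have mean zero and variance $O(\alpha n)$, while the margin below $nP$ is of order $\alpha n$. The constraint is violated with probability $O(1/(\alpha n))=o(1)$. If Alice stops just before a violation, the run changes by $o(1)$, and (ii) still holds with vanishing error.

Given $X_i=x$ and the past, the relayed output has law $\mathcal N((1-\alpha)x,\sigma^2+\alpha P)$. Its relative entropy from $\mathcal N(x,\sigma^2)$ is $O(\alpha^2(1+x^2))$. By the chain rule and the power constraint, the relative entropy between the two laws of $(\sA,\sB)$ is $O(n\alpha^2)=o(1)$. Pinsker's inequality gives (i).

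Finally, let $\mathsf h$ denote differential entropy. Since $Y^n$ is part of $\sB$,
\[
\mathsf h(U^n|\sB)\le\mathsf h(U^n-Y^n)=\tfrac n2\log(2\pi e\sigma^2).
\]
The letter $U_i$ enters the run only between $X_i$ and $Y_i$. Given $(\sA,\sB)$, the $U_i$ are therefore independent Gaussians of variance $\sigma^2\alpha P/(\sigma^2+\alpha P)$. It follows that
\[
I(D;U^n|\sB)\le\mathsf h(U^n|\sB)-\mathsf h(U^n|\sA,\sB)\le\frac n2\log\Big(1+\frac{\sigma^2}{\alpha P}\Big)=\Big(\frac14+o(1)\Big)n\log n .
\]
Lemma~\ref{lem:converse} gives $\dot C_{\rm DB}(\cG)\le\frac14$. This completes the proof of Theorem~\ref{thm:main}.\hfill\qedsymbol

\section{The known commitment rates follow from OT}\label{sec:commitment}

It is classical that OT yields commitment \cite{Kilian}. The usual spot-checking reduction preserves the database rate, which explains why the constants of Theorems~\ref{thm:WNI} and~\ref{thm:source} reappear in Theorem~\ref{thm:main}.

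\begin{corollary}
In either setting and on either scale, the commitment capacity in the sense of \cite{source} is at least the database capacity.
\end{corollary}
\begin{proof}
Take a binary code of length $rL$, relative distance $\gamma$ and rate at least $1-h_2(\gamma)$. Alice draws a uniform code word and uses its $r$ pieces as databases in $r$ successive runs of an $(n,L,\epsilon)$ protocol. Bob reads a uniform position in each. As in \cite{source}, Alice encrypts her message with a two-universal hash of the word. To open, she reveals the word, and Bob compares it with his $r$ bits.

An honest opening fails with probability at most $r\epsilon$. Bob's view can be simulated within $r\epsilon$ from $r$ bits of the word. The leftover hash lemma thus conceals $(1-h_2(\gamma)-\gamma)rL$ message bits as $L\to\infty$. Alice's view is within $r\epsilon$ of being independent of Bob's positions. So two distinct code words of her choice agree at all these positions with probability at most $(1-\gamma)^r+r\epsilon$, which gives bindingness. Let $r\to\infty$ slowly with $n$, and then let $\gamma\to0$.
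\end{proof}

Theorem~\ref{thm:main} therefore implies the rates of Theorem~\ref{thm:source} and the direct part of Theorem~\ref{thm:WNI}. The original commitment protocols have the advantage of needing no interaction.

\section{Discussion and conclusions}\label{sec:discussion}

The linearithmic scale extends from identification and commitment to oblivious transfer. A Gaussian channel conveys only $O(n)$ bits to Bob, but it can protect a database of order $n\log n$ bits from which he privately reads one. The constants are $\frac12$ and $\frac14$ at every signal-to-noise ratio. They correspond to two resolutions of the input. Rounding each letter by much less than $n^{-1/2}$ goes unnoticed by everyone. Random perturbations much smaller than $n^{-1/4}$ go unnoticed by Bob, and a dishonest Alice can apply them. For a DMC the resolution is finite, and the same protocol attains the equivocation.

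These are capacity results. The protocol uses many rounds and exponentially large tables, and our error bounds decay only like $1/\log n$. We do not know whether the same rates are possible in polynomial time with negligible errors. Our results also do not determine the classical capacity for choosing one of two long strings.

For general channels with continuous input, we have settled only the honest but curious case with finite output. The dishonest protocol applies whenever (A)--(C) hold and the channel yields bit OT as in Lemma~\ref{lem:helper}, and Lemma~\ref{lem:converse} applies to any undetectable relay. Whether the dishonest database capacity equals the commitment capacity for every memoryless channel, as it does for DMCs, remains open.

\end{document}
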